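# Collision Avoidance with Exploring Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etesami and Straehle model interacting pedestrians by a Markov game in which each agent draws its action from the Boltzmann distribution of its Q-function and values a state by the average of that Q-function. We ask how often such agents collide. Suppose that they move on a grid for $T$ steps at inverse temperature $\beta$ and pay $\mu$ per collision, where $\beta\mu$ is below a constant independent of $T$. We show that the game has a unique solution. Two agents collide on average $\frac{\log T}{4\beta\mu}+O(1)$ times on the line and $\frac{\log\log T}{2\beta\mu}+O(1)$ times in the plane. If the average is replaced by the softmax, the expected number is bounded. For any number of agents who share the penalty on the line, we obtain the collision count and the scaling limit of the trajectories. The positions converge to the eigenvalues of the Gaussian orthogonal ensemble, whereas maximizing the joint causal entropy leads to the Gaussian unitary ensemble.

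## 1 Introduction

People who share a corridor or a square anticipate each other's moves, but they do not move optimally. A common way to model this is to let every agent randomize, with larger probabilities on better actions.

Etesami and Straehle [1] build a Markov game on this idea. The policies are Boltzmann distributions of the Q-functions, and the Q-functions solve coupled Bellman equations. Their first example consists of two pedestrians on a grid who should avoid each other. They also compare two definitions of the value function, the policy average of the Q-function and its softmax (log-sum-exp). Both approximate the maximum, and they choose the average because it has no bias of order $\log|\mathcal A|$.

This leaves a basic question open: how well do these pedestrians avoid each other? Two agents who move uniformly at random meet about $\sqrt T$ times on the line and about $\log T$ times in the plane. Optimal agents can stay apart forever. We show that exploring agents lie strictly between these extremes, and that the choice of value function decides whether the expected number of collisions stays bounded.

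**Contributions:** All results assume that $\beta$ times the size of the rewards is below a constant that does not depend on the horizon.

- We prove that grid games with a common reward have a unique solution for every horizon.
- We determine the expected number of collisions up to a bounded error, for $M$ agents on the line and for two agents in the plane.
- We prove that two agents collide a bounded expected number of times if the value function gives any positive weight to entropy. This includes the softmax.
- We prove that the trajectories on the line converge to a Dyson Brownian motion. Its index depends on the value function, but not on $\beta$ or $\mu$.

| Value function | Two agents on $\mathbb Z$ | Two agents on $\mathbb Z^2$ | Dyson index |
|---|---|---|---|
| Average, as in [1] | $\frac{\log T}{4\beta\mu}+O(1)$ | $\frac{\log\log T}{2\beta\mu}+O(1)$ | $1$ |
| Softmax (two agents) | $O(1)$ | $O(1)$ | $4/3$ |
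| Joint causal entropy | $O(1)$ | $O(1)$ | $2$ |

## 2 Related Works

The solution concept of [1] is a Markov version of the logit agent quantal response equilibrium [2]. The softmax recursion comes from maximum causal entropy [3]. For one agent with deterministic moves it becomes linear after exponentiation [4]. The Boltzmann average has no such exact linearization, and in general it is not even a non-expansion [5]. Uniqueness is usually obtained by contraction at high temperature [1, 6]. The finite-horizon condition in [1] is $\beta\|R\|_\infty\le 1/(2(M-1)(T+1))$, which excludes a fixed penalty and a long horizon.

Monotone local recursions converge under diffusive scaling to the deterministic KPZ equation. This theory was initiated by Krug and Spohn [7], and convergence was proved by Chatterjee [8] and by Chatterjee and Souganidis [9], the latter using the method of [10]. We use the same mechanism away from collisions. Those theorems concern globally monotone, translation invariant rules. Our rule is monotone only for small gradients, and the penalty breaks translation invariance. Moreover, the collision count receives contributions from all scales between $1$ and $\sqrt T$.

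Random matrix statistics have been observed for buses [11] and pedestrians [12]. Random walks conditioned to stay ordered converge to the Dyson Brownian motion of index $2$ [13, 14]. Under conditioning on a finite interval, the orthogonal ensemble appears at the final time [15]. For the agents of [1] it appears at all times far from the start and from the horizon.

The closest work is the Dyson game of Carmona, Cerenzia and Palmer [16]. They obtain Dyson Brownian motion as an explicit Nash equilibrium of a continuous game with quadratic control cost and inverse-square interaction cost. The index is set by the coefficient of the interaction. When that coefficient vanishes, their formula (3.4) gives $4/3$ for closed loop play and $2$ for open loop play, so these two values already occur there. Here the interaction is a bounded contact penalty, and the long-range repulsion has to be derived. To our knowledge, the collision laws and the index $1$ for the averaged value function are new.

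## 3 Preliminaries

**Markov game:** There are $M\ge2$ agents on $\mathbb Z^d$ with actions $\mathcal A=\{0,\pm e_1,\dots,\pm e_d\}$. A joint action $a\in\mathcal A^M$ moves the state $x=(x_1,\dots,x_M)$ to $x+a$. Every agent receives the reward $R(x)$. We write $u$ for the uniform distribution on actions. For $0\le\tau<T$, the policies solve
$$Q_i^\tau(x,a_i)=R(x)+\mathbb E_{\pi^\tau_{-i}}\big[V_i^{\tau+1}(x+a)\big],\qquad \pi_i^\tau(a_i|x)\propto e^{\beta Q_i^\tau(x,a_i)},\tag{1}$$
$$V_i^\tau(x)=\mathbb E_{\pi_i^\tau}\big[Q_i^\tau(x,a_i)\big]-\frac\theta\beta\sum_{j=1}^M\mathrm{KL}\big(\pi_j^\tau(\cdot|x)\,\|\,u\big),\qquad V_i^T=0.\tag{2}$$
The model of [1] is the case $\theta=0$. We allow $\theta\in[0,1]$ in order to cover the other value functions, and put $k=2-\theta$. The resulting trajectory is denoted by $X_t$.

**Collision game:** Let $J(x)$ be the number of pairs $i<j$ with $x_i=x_j$. The collision game has $R=-\mu J$ with $\mu>0$. For two agents, each pays for its own collisions. For more agents, everybody pays for every collision. The expected number of collisions is
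$$\mathcal C_T=\mathbb E\sum_{t<T}J(X_t).$$

**Dyson Brownian motion:** Let $\Omega=\{y_1<\dots<y_M\}\subset\mathbb R^M$ and $\Pi(y)=\prod_{i<j}(y_j-y_i)$. The Dyson Brownian motion of index $\nu\ge1$ solves
$$dY_t=dB_t+\tfrac\nu2\nabla\log\Pi(Y_t)\,dt.$$
There is a unique strong solution from every point of $\overline\Omega$, and it lies in $\Omega$ at all positive times. For $\nu=1$ and $\nu=2$ it is the spectrum of a real symmetric and of a Hermitian matrix Brownian motion, respectively [17, Section 4.3]. Since $\log\Pi$ is concave on $\Omega$, the distance between two solutions with the same noise never increases.

## 4 Collisions with Exploration Strategies

### 4.1 Uniqueness

The values in the collision game are unbounded as $T$ grows. The policies depend only on differences between nearby states, and these remain small. This gives our first result. All proofs are in the Supplementary Materials.

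**Theorem 1.** *There is $\kappa_0=\kappa_0(M,d)>0$ such that, if $\beta\|R\|_\infty\le\kappa_0$, then (1)–(2) has a unique solution for every $T$ and every $\theta\in[0,1]$. All agents have the same value function $V^\tau$.*

### 4.2 Number of collisions

The next result determines the value of every state up to a bounded error.

**Theorem 2.** *There is $\kappa_1=\kappa_1(M)>0$ such that, for $0<\beta\mu\le\kappa_1$ and $\theta\in[0,1]$, the unique solution of the collision game satisfies the following.*

*(i) If $d=1$, then*
$$k\beta V^0(x)=-\sum_{i<j}\log\Big(1+\frac{\sqrt T}{1+|x_i-x_j|}\Big)+O(1).$$

*(ii) If $d=2$ and $M=2$, then*
$$k\beta V^0(x)=-\log\Big(1+\frac{\log T}{\log(2+|x_1-x_2|)}\Big)+O(1).$$

*The errors are bounded in terms of $M$ and $\beta\mu$, uniformly in $x$ and $T\ge1$.*

From now on we assume $0<\beta\mu\le\kappa_1$. When $\theta=0$, the value is the expected total reward, so $V^0(X_0)=-\mu\,\mathcal C_T$. This answers our question.

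**Corollary 1.** *In the model of [1], from any fixed initial state,*
$$\mathcal C_T=\frac{M(M-1)}{8\beta\mu}\log T+O(1)\quad(d=1),\qquad \mathcal C_T=\frac{\log\log T}{2\beta\mu}+O(1)\quad(d=M=2).$$

**Remark.** The constants have an informal explanation. Away from collisions, $h=e^{k\beta V}$ approximately solves the heat equation, so it behaves like the probability that free walkers do not meet. Walkers conditioned not to meet have a drift proportional to $\nabla\log h$. Our agents instead follow $\beta\nabla V=k^{-1}\nabla\log h$. The agents of [1] have $k=2$ and thus feel half of this repulsion. On the line, their gap behaves like a Bessel process of dimension two, which is the borderline between recurrence and transience.

## 5 Maximum Causal Entropy

The softmax value satisfies
$$\frac1\beta\log\sum_{a_i}e^{\beta Q_i(x,a_i)}=\mathbb E_{\pi_i}[Q_i]-\frac1\beta\mathrm{KL}(\pi_i\|u)+\frac{\log|\mathcal A|}\beta .$$
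The last term does not affect the policies. In the two-agent collision game, backward induction shows that the values depend only on $x_1-x_2$. Each stage game is then invariant under $(a_1,a_2)\mapsto(-a_2,-a_1)$, and uniqueness makes the two KL terms equal. Hence the softmax recursion has the same policies as (1)–(2) with $\theta=1/2$.

For every $M$, the case $\theta=1$ maximizes $\beta$ times the expected reward plus the joint causal entropy, over policies in which the agents randomize independently. This follows by dynamic programming from the proof of Lemma 1(c).

Any positive weight on entropy removes the growth in Corollary 1.

**Theorem 3.** *Let $M=2$, $d\in\{1,2\}$ and $\theta\in(0,1]$. Then $\mathcal C_T$ is bounded, uniformly in $T$ and in the initial state.*

## 6 Scaling Limit

Let $d=1$, and let $\sigma^2=2/3$ be the variance of a uniform action. We write $X_t^\uparrow$ for the positions in increasing order.

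**Theorem 4.** *Fix $M\ge2$, $\theta\in[0,1]$ and the initial state. Let $N\to\infty$ and $T/N\to\infty$. Then the process $X^\uparrow_{\lfloor Nt\rfloor}/(\sigma\sqrt N)$ converges in law, for the locally uniform topology, to the Dyson Brownian motion of index $2/(2-\theta)$ started at the origin.*

In particular, the rescaled positions of the agents of [1] at time $N$ have limiting density proportional to
$$\prod_{i<j}|y_i-y_j|\;e^{-|y|^2/2}.$$
This is the Gaussian orthogonal ensemble, and it is the same for all admissible $\beta$ and $\mu$. For $\theta=1$ the product is squared, which gives the Gaussian unitary ensemble.

## 7 Discussion

The average and the softmax lead to qualitatively different crowds. The constant $\log|\mathcal A|$ plays no part in this. The difference comes from the second-order term of the Bellman operator, which sets the strength of the long-range repulsion.

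Our proofs need $\beta\mu$ to be small, because the operator is monotone only for small gradients. We have not treated large penalties, individual destinations, the collision count for more than two agents in the plane, or $M\ge3$ agents who pay only for their own collisions.

## Supplementary Materials

The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 1 and 2 they depend only on $M$ and $d$.

For $f:\mathcal A^M\to\mathbb R$, let $\operatorname{osc}f=\max f-\min f$, and let $\operatorname{Var}f$ be the variance under $u$. Put
$$f_i=\mathbb E_u[f|a_i]-\mathbb E_uf,\qquad \operatorname{Var}_1f=\sum_i\mathbb E_uf_i^2 .$$
The function $\mathbb E_uf+\sum_if_i$ is the orthogonal projection of $f$ onto sums of functions of single actions. Therefore
$$0\le\operatorname{Var}f-\operatorname{Var}_1f\le\|f-g\|_\infty^2\quad\text{for every affine }g.\tag{3}$$

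**Lemma 1.** *There is $\omega_0>0$ such that, whenever $\omega=\operatorname{osc}f\le\omega_0$, the equations $\pi_i(a_i)\propto\exp\mathbb E_{\pi_{-i}}f(a_i,\cdot)$ have a unique solution $\pi=\pi[f]=\prod_i\pi_i$. Let $K=\mathrm{KL}(\pi\|u)$ and $b(f)=\mathbb E_\pi f-\theta K$. On the set $\{\operatorname{osc}\le\omega_0\}$:*

*(a) $\pi(a)\ge c$, $\ \pi_i=u\,(1+f_i+O(\omega^2))$, and $\mathrm{KL}(\pi[f]\,\|\,\pi[g])\le C\operatorname{osc}(f-g)^2$.*

*(b) $b$ is nondecreasing, commutes with adding constants, and $b(f)=\mathbb E_uf+\frac k2\operatorname{Var}_1f+O(\omega^3)$.*

*(c) $\mathbb E_uf\le b(f)\le\frac13\log\mathbb E_ue^{3f}-c\,\omega^2$.*

*(d) $|b(f)-\mathbb E_u[f|a_i]|\le C\sqrt K$ for all $i$ and $a_i$.*

*Proof.* The right side of the equations defines a map of the product of simplices with Lipschitz constant $C\omega$. For small $\omega_0$ it is a contraction, and its fixed point is smooth in $f$ by the implicit function theorem. The fixed point does not change when a constant is added to $f$. Smoothness and expansion at $f=0$ give (a).

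It follows that $\mathbb E_\pi f=\mathbb E_uf+\operatorname{Var}_1f+O(\omega^3)$ and $K=\frac12\operatorname{Var}_1f+O(\omega^3)$. All partial derivatives of $b$ at $0$ equal $|\mathcal A|^{-M}$, so they are positive on the convex set $\{\operatorname{osc}\le\omega_0\}$ if $\omega_0$ is small. This proves (b).

A product distribution $\pi'$ that maximizes $\mathbb E_{\pi'}f-\mathrm{KL}(\pi'\|u)$ is optimal in each factor, so it solves the equations and equals $\pi$. Thus $b(f)\ge\mathbb E_\pi f-K\ge\mathbb E_uf$. The upper bound in (c) follows from (b), (3), $\operatorname{Var}f\ge c\omega^2$ and
$$\tfrac13\log\mathbb E_ue^{3f}=\mathbb E_uf+\tfrac32\operatorname{Var}f+O(\omega^3).$$

For (d), let $q_i(a_i)=\mathbb E_{\pi_{-i}}f(a_i,\cdot)$, which equals $\log\pi_i(a_i)$ up to a constant. Pinsker's inequality bounds both $\operatorname{osc}q_i$ and $|q_i-\mathbb E_u[f|a_i]|$ by $C\sqrt K$. It remains to use $b(f)=\mathbb E_{\pi_i}q_i-\theta K$. ∎

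For a function $U$ of the state, let $\mathcal BU(x)$, $PU(x)$, $\omega_U(x)$, $\operatorname{Var}U(x)$ and $\operatorname{Var}_1U(x)$ be the results of applying $b$, $\mathbb E_u$, $\operatorname{osc}$, $\operatorname{Var}$ and $\operatorname{Var}_1$ to $a\mapsto U(x+a)$. We call the chain with transition operator $P$ the *free walk*.

Let $p_j$ be its $j$-step distribution, let $m=dM$, and let $\nabla_aU=U(\cdot+a)-U$ for $a\in\mathcal A^M$. By [18, Theorem 5.1],
$$|\nabla_ap_j(y)|\le Cj^{-(m+1)/2}e^{-c|y|^2/j},\qquad p_j(y)\ge cj^{-m/2}e^{-C|y|^2/j}\ \text{ for }|y|\le cj.\tag{4}$$
Since $\nabla_ap_j$ vanishes for $|y|>C(j+1)$, there is an integer $L$ such that, pointwise,
$$|\nabla_aP^jg|\le C(j+1)^{-1/2}P^{L(j+1)}|g|\qquad(j\ge0).\tag{5}$$

**Lemma 2.** *There is $\omega_1\in(0,\omega_0]$ with the following property. If $U$ is bounded, $\omega:=\|\omega_U\|_\infty\le\omega_1$ and $\|\mathcal BU-U\|_\infty\le\delta$, then $\omega\le C\sqrt\delta$.*

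*Proof.* We may assume $\delta<\omega^2$. Then $\|PU-U\|_\infty\le C\omega^2$. We use the identity
$$g=P^ng-\sum_{j<n}P^j(Pg-g).\tag{6}$$
Splitting $P^j$ into two halves and using (5) shows that $\nabla_a\nabla_{a'}P^j$ has norm at most $C/(j+1)$ on $\ell^\infty$. Taking $g=U$ and $n=\lceil\omega^{-2}\rceil$, we obtain
$$\|\nabla_a\nabla_{a'}U\|_\infty\le C\omega n^{-1/2}+C\omega^2\log n\le C\omega^2\log(1/\omega).$$
By (3), $\operatorname{Var}U-\operatorname{Var}_1U\le C\omega^3$. Hence $h=e^{kU}$ satisfies $k^{-1}\log Ph=\mathcal BU+O(\omega^3)$, and so $|Ph-h|\le\eta h$ with $\eta=C(\delta+\omega^3)\le1$.

Now take $g=h$ and $n=\lceil1/\eta\rceil$ in (6). For $j\le L(n+1)$ we have $P^jh\le(1+\eta)^jh\le Ch$. So (5) gives
$$|\nabla_ah|\le C(n^{-1/2}+\eta\sqrt n)\,h\le C\sqrt\eta\,h.$$
Thus $\omega^2\le C(\delta+\omega^3)$. For small $\omega_1$ the last term can be absorbed. ∎

### S.1 Proof of Theorem 1

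Put $W_n=\beta V^{T-n}$ and $\delta=\beta\|R\|_\infty$. As long as $\omega_{W_n}\le\omega_0$ everywhere, Lemma 1 shows that the next step of backward induction has a unique solution, with the common value
$$W_{n+1}=\beta R+\mathcal BW_n,\qquad W_0=0.\tag{7}$$
Suppose that $\omega_{W_j}\le\omega_1$ for all $j\le n$. By Lemma 1(b), $\mathcal B$ does not increase sup-norm distances between these functions. Hence $\|W_{n+1}-W_n\|_\infty\le\|W_1-W_0\|_\infty=\delta$, and $\|\mathcal BW_n-W_n\|_\infty\le2\delta$. Lemma 2 yields
$$\omega_{W_{n+1}}\le C\sqrt{2\delta}+2\delta\le\omega_1$$
if $\kappa_0$ is small. This closes the induction. ∎

Note that $W_n$ does not depend on $T$. From now on $\beta R=-\kappa J$, where $\kappa=\beta\mu$ and $\kappa M^2\le\kappa_0$.

Lemma 1(b) gives two comparison rules for functions with $\omega_U\le\omega_0$:

- If $U\le0$ and $-\kappa J+\mathcal BU\ge U-C/T$, then $W_T\ge U-C$.
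- If $-\kappa J+\mathcal BU_n\le U_{n+1}+\varepsilon_n$ for constants $\varepsilon_n$, then $W_T\le U_T+\|U_0\|_\infty+\sum_{n<T}\varepsilon_n$.

### S.2 Proof of Theorem 2

Bounded values of $T$ are covered by the error term, so we assume that $T$ is large. Each comparison function contains a large parameter $A$. Until $A$ is fixed, constants depend only on $M$.

**Part (i).** Let $\alpha=1/(256M)$. For $z\ge0$ write $s=s_z=A+z$ and $\chi=\chi_z=(A/s)^\alpha$. We use the increasing functions
$$\rho_-(z)=s-\frac{s\chi}2+\frac{s^3}T,\qquad \rho_\ell(z)=s+\frac{s\chi}\alpha+\frac{s^2}\ell\quad(\ell\ge A).$$
For either choice of $\rho$, define
$$w(z)=-\frac1k\int_{|z|}^\infty\frac{dr}{\rho(r)},\qquad U(x)=\sum_{i<j}w(x_i-x_j).$$
We have $\rho\ge s/2$, and $|w^{(j)}(z)|\le C/(\rho s^{j-1})$ for $z>0$ and $j=1,2,3$. In particular $\omega_U\le C/A\le\omega_0$. We call $|x_i-x_j|$ the *gap* of a pair.

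If all gaps are at least $2$, no pair reverses its order in one step. By Lemma 1(b) and Taylor's formula, the main term of $\mathcal BU-U$ is then $\frac{\sigma^2}2(\Delta U+k|\nabla U|^2)$. Expanding the square gives
$$\mathcal BU-U=\frac{\sigma^2}k\Bigg(\sum_{\rm pairs}\frac{1-\rho'}{\rho^2}+\sum_{\rm triples}\frac{[\rho]}{\rho(y)\rho(z)\rho(y+z)}\Bigg)+O\Bigg(\sum_{\rm pairs}\frac1{\rho s^2}\Bigg).\tag{8}$$
Here the pair terms are evaluated at the gap. A triple of agents has gaps $y\le z\le y+z$, and $[\rho]=\rho(y)+\rho(z)-\rho(y+z)$. We will use
$$[s]=A,\qquad[s^2]\le A^2,\qquad[s^3]\ge-6s_ys_z^2,\qquad[s\chi]\le A+2\alpha\chi_ys_z.\tag{9}$$
The first three follow from $s_{y+z}=S-A$, where $S=s_y+s_z$. For the last, let $\psi(s)=A^\alpha s^{1-\alpha}$. Then $\psi(S)-\psi(S-A)\le A$, and
$$\psi(s_y)+\psi(s_z)-\psi(S)=\sum_{s=s_y,s_z}\psi(s)\big(1-(s/S)^\alpha\big)\le\alpha\chi_y\sum_{s=s_y,s_z}s\log\frac Ss\le2\alpha\chi_ys_z .$$

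For arbitrary gaps, a pair with gap $z$ contributes
$$\gamma_z\,w'(0+)+O(A^{-2})\tag{10}$$
to $PU-U$, where $\gamma_z=\mathbb E_u|z+a_1-a_2|-z$. We have $\gamma_0=8/9$, $\gamma_1=2/9$, and $\gamma_z=0$ for $z\ge2$.

*Lower bound.* Take $\rho=\rho_-$. A pair term in (8) is at least
$$\frac\chi{4\rho^2}-\frac{12}T\ge\frac\chi{16s^2}-\frac{13}T,$$
as one sees by considering $s^2\le T$ and $s^2>T$ separately. By (9), a triple term is at least $-8\alpha\chi_y/s_y^2-48/T$. Each pair belongs to fewer than $M$ triples, so the two sums together are at least $\sum_{\rm pairs}\chi/(32s^2)-C/T$. Since $\chi\ge A/s$, this absorbs the error in (8) for large $A$. Thus $\mathcal BU\ge U-C/T$ when all gaps are at least $2$.

If some gap is at most $1$, we use $w'(0+)\ge1/(2A)$, which holds for $T\ge2A^2$. Lemma 1(c) and (10) give $\mathcal BU-U\ge1/(10A)$ for large $A$. Fix such an $A=A(M)$ and require $\kappa_1M^2\le1/(10A)$. The first comparison rule gives $W_T\ge U-C$.

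*Upper bound.* Take $\rho=\rho_\ell$, with a new parameter $A\ge3/\kappa$. By (9), $[\rho]\le3A/\alpha+2\chi_ys_z$. Also $\rho(y+z)\ge s_z$ and $\rho(y+z)\ge s_y\chi_y/\alpha\ge A/(\alpha\chi_y)$. So a triple term is at most $5\chi_y/\rho(y)^2$.

Since $1-\rho'=-(\alpha^{-1}-1)\chi-2s/\ell$, the two sums in (8) together are at most $-\sum_{\rm pairs}(\chi+s/\ell)/\rho^2$. The error is at most $C/A$ times the absolute value of this bound. Using $\rho\le Cs(\ell+s)/\ell$, we find that $\widetilde U_\ell=U-2J/A$ satisfies
$$-\kappa J+\mathcal B\widetilde U_\ell-\widetilde U_\ell\le-c\sum_{\rm pairs}\frac\ell{(\ell+s)^3}\tag{11}$$
when all gaps are at least $3$, because then $J$ vanishes on $x+\mathcal A^M$.

Suppose instead that some gap is at most $2$. We have $\mathcal B\widetilde U_\ell\le P\widetilde U_\ell+C/A^2$ and $w'(0+)\le1/A$. By (10), up to $O(A^{-2})$, pairs with gaps $0$, $1$ and $2$ contribute at most
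$$\frac8{9A}+\frac4{3A}-\kappa,\qquad\frac2{9A}-\frac4{9A},\qquad-\frac2{9A}$$
to the left side of (11), and other pairs contribute nothing. For large $A$ the left side is at most $-1/(9A)$, while the right side is $O(A^{-2})$. So (11) holds at all states. We now fix $A$.

Let $\ell_n=A+n/\sqrt T$. From $\rho\ge s(\ell+s)/\ell$ we get $\partial_\ell w\ge-1/(\ell+s)$. Together with (11), this shows that the second comparison rule applies to $U_n=\widetilde U_{\ell_n}$ with
$$\varepsilon_n=M^2\sup_{r>0}\Big(\frac1{r\sqrt T}-\frac{c\,\ell_n}{r^3}\Big)\le CT^{-3/4}\ell_n^{-1/2}.$$
Both $\sum_{n<T}\varepsilon_n$ and $\|U_0\|_\infty$ are bounded. Hence $W_T\le\widetilde U_{\ell_T}+C$.

*Conclusion.* Deleting the term with $\chi$ from $\rho$ changes $w$ by at most $C\int_A^\infty\chi\,ds/s=O(1)$. The remaining integrals equal $\frac12\log(1+T/s^2)$ and $\log(1+\ell_T/s)$. Both are $\log(1+\sqrt T/(1+|z|))+O(1)$, which proves (i).

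**Part (ii).** We work with functions of $z=x_1-x_2$. Under the free walk, $z$ is a symmetric, irreducible, finite-range walk with covariance $\frac45I$. A multiple of its potential kernel is a function $q$ with
$$Pq-q=c_0J,\qquad q(z)=\log|z|^2+\text{const}+O(|z|^{-2}),$$
where $c_0>0$ [19, Section 4.4]. After adding a constant, $0\le q-\log(1+|z|^2)\le C_0$.

For large $\lambda$, let $v=v_\lambda=q-\log(1+|z|^2/\lambda)$. Then $0\le v\le\log\lambda+C_0$. The Laplacian of $\log(\lambda+|z|^2)$ is $4\lambda/(\lambda+|z|^2)^2$, and its fourth derivatives are $O((\lambda+|z|^2)^{-2})$. So
$$-\frac{2\lambda}{(\lambda+|z|^2)^2}\le Pv-v-c_0J\le-\frac\lambda{(\lambda+|z|^2)^2}.\tag{12}$$
Put $\Gamma(z)=\mathbb E_u\big(v(z+a_1-a_2)-v(z)\big)^2$. By the expansion of $q$ and (3),
$$\Gamma\le C(1+|z|)^{-2},\qquad0\le\Gamma-\operatorname{Var}_1v\le C(1+|z|)^{-4}.$$

Now write $s=A+v$ and $\chi=\sqrt{A/s}$. We define $F$ by $F'(v)=1/(k\rho)$, where $\rho$ is one of
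$$\rho_-=s-4\sqrt{As}+8A,\qquad\rho_+=s+\sqrt{As}.$$
Both lie in $[s/2,5s]$, and $\rho_-'=1-2\chi$, $\rho_+'=1+\chi/2$. Let
$$U_\lambda=F(v_\lambda)-F(\log\lambda+C_0)\le0.$$
Then $\omega_{U_\lambda}\le C/A$. Lemma 1(b) and Taylor's formula give
$$\mathcal BU_\lambda-U_\lambda=\frac{Pv-v}{k\rho}+\frac{\operatorname{Var}_1v-\rho'\Gamma}{2k\rho^2}+O(\Gamma/s^3).\tag{13}$$

*Lower bound.* Take $\rho=\rho_-$ and $\lambda=T$. We claim that for large $A$ and $|z|^2\le T$,
$$\operatorname{Var}_1v-\rho'\Gamma=2\chi\Gamma-(\Gamma-\operatorname{Var}_1v)\ge\chi\Gamma/2.$$
If $v\le A$, this follows from $1\le\sqrt2\,\chi$. If $v>A$, then $1+|z|^2\ge e^{s/2-C_0}$. The gradient of $\log|z|^2-\log(T+|z|^2)$ has length at least $1/|z|$, so $\Gamma\ge c|z|^{-2}$. Hence $\Gamma-\operatorname{Var}_1v\le Ce^{-s/2}\Gamma\le\chi\Gamma$, and the claim follows.

Since $\chi\ge A/s$, the last two terms of (13) have a nonnegative sum for $|z|^2\le T$. For $|z|^2>T$ they are $O(1/T)$. By (12),
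$$\mathcal BU_\lambda-U_\lambda\ge cJ/A-C/T.$$
Fix $A$ and require $\kappa_1\le c/A$. The first comparison rule gives $W_T\ge U_\lambda-C$ with $\lambda=T$.

*Upper bound.* Take $\rho=\rho_+$ and a new large $A\ge c_0/\kappa$. Now $\operatorname{Var}_1v-\rho'\Gamma\le-\chi\Gamma/2$, which absorbs the error in (13). So
$$-\kappa J+\mathcal BU_\lambda-U_\lambda\le-F'(v_\lambda)\frac\lambda{(\lambda+|z|^2)^2}.$$
We have $\partial_\lambda v_\lambda=\lambda^{-1}-(\lambda+|z|^2)^{-1}\ge0$, and $F$ is concave. Therefore $\partial_\lambda U_\lambda\ge-F'(v_\lambda)/(\lambda+|z|^2)$, and this lower bound increases with $\lambda$.

Take $\lambda_n=\ell_n^2$ with $\ell_n=A+n/\sqrt T$, so that $\lambda_{n+1}-\lambda_n\le3\ell_n/\sqrt T$. With $r=\ell_n/(\lambda_n+|z|^2)$,
$$-\kappa J+\mathcal BU_{\lambda_n}-U_{\lambda_{n+1}}\le F'(v_{\lambda_n})\big(3r/\sqrt T-r^2\big)\le3/T.$$
The function $U_{\lambda_0}$ is bounded, so the second comparison rule gives $W_T\le U_{\lambda_T}+C$.

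*Conclusion.* In both cases $kF(v)=\log(A+v)+O(1)$. For $\lambda$ comparable to $T$, the number $A+v_\lambda(z)$ is comparable to $\min\{\log(2+|z|),\log T\}$. This proves (ii). ∎

### S.3 Proof of Theorem 3

Constants may now depend on $M$, $\kappa$ and $\theta$. Let $\mathbb E_t$ denote conditioning on the past up to time $t$, and let $K_t$ be the value of $K$ in the stage game at time $t$. Put
$$Z_t=W_{T-t}(X_t),\qquad\omega_t=\omega_{W_{T-t-1}}(X_t),\qquad D_t=\kappa J(X_t)+\theta K_t,$$
with $D_T=0$. For every $M$ and $\theta$, (7) says that
$$\mathbb E_tZ_{t+1}=Z_t+D_t,\qquad|Z_{t+1}-Z_t|\le\omega_t+D_t\le C,\qquad Z_T=0.\tag{14}$$
We also use the entropy inequality for probability measures $\mathbb Q,\mathbb Q'$:
$$\mathbb E_{\mathbb Q}g\le\mathrm{KL}(\mathbb Q\|\mathbb Q')+\log\mathbb E_{\mathbb Q'}e^g.\tag{15}$$

*Step 1: $\omega_t^2\le C\,\mathbb E_tD_{t+1}$.* This is trivial for $t=T-1$. Otherwise let $n=T-t-2$, and take $y,y'\in X_t+\mathcal A^2$ that differ by a unit move of agent $i$. Place agent $i$ at $y_i$ and average $W_n$ over a uniform move of the other agent. Agent $i$ can reach $y_i$ from both $y$ and $y'$. So, by Lemma 1(d), this one average is within $C\sqrt{K(y)}$ of $\mathcal BW_n(y)$ and within $C\sqrt{K(y')}$ of $\mathcal BW_n(y')$. Here $K(y)$ refers to the stage game at $y$ at time $t+1$.

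The set $X_t+\mathcal A^2$ is connected by such moves. By (7),
$$\omega_t^2\le C\sum_{y\in X_t+\mathcal A^2}\big(K(y)+J(y)\big).$$
Every such $y$ has conditional probability at least $c$. Since $\theta>0$, the claim follows.

*Step 2: times up to $T/2$.* The process $\widetilde Z_t=Z_t+D_t/2$ has bounded increments with conditional mean $m_t=(D_t+\mathbb E_tD_{t+1})/2$. By (14) and Step 1, their conditional second moment is at most $Cm_t$. Thus, for a small constant $\eta>0$,
$$\mathbb E_te^{-\eta\widetilde Z_{t+1}}\le e^{-\eta\widetilde Z_t}(1-\eta m_t/2).$$
Summing over $t$ gives
$$\mathbb E\sum_{t<T}e^{-\eta(Z_t-Z_0)}J(X_t)\le C.$$
By Theorem 2, $Z_t\le Z_0+C$ whenever a collision occurs at a time $t\le T/2$. So the expected number of these collisions is bounded.

*Step 3: later times.* Let $t_j=\lfloor2^{-j}T\rfloor$ and $y_j=\mathbb E|Z_{t_j}|=\mathbb E\sum_{t\ge t_j}D_t$ for $j\ge1$. The expected number of remaining collisions is at most $y_1/\kappa$.

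In both dimensions, Theorem 2 gives
$$e^{|W_n|/2}\le C\Big(1+\frac{\sqrt T}{1+|x_1-x_2|}\Big)^{1/2}\qquad(n\le T).$$
After $l$ free steps, a coordinate of $x_1-x_2$ takes any given value with probability at most $Cl^{-1/2}$. Hence $P^le^{|W_n|/2}\le C(T/l)^{1/4}$ for $1\le l\le T$.

If $t_j\ge1$, then $t_j-t_{j+1}\ge2^{-j-2}T$. We apply (15) to the path on $[t_{j+1},t_j]$ given its starting point, with the free walk as $\mathbb Q'$. This gives
$$\frac{y_j}2\le\mathbb E\sum_{t_{j+1}\le t<t_j}K_t+Cj\le\frac{y_{j+1}-y_j}\theta+Cj .$$
Thus $y_j\le\frac2{2+\theta}\,y_{j+1}+Cj$. At the first $j$ with $t_j=0$, Theorem 2 gives $y_j\le Cj$. Iterating yields $y_1\le C$. ∎

### S.4 Proof of Theorem 4

Let $p=M(M-1)/2$. We keep the notation $Z_t,\omega_t$. We write $\mathbb P$ for the law of the agents and $\mathbb P^0$ for the law of the free walk. By (7) and Lemma 1(c),
$$\mathbb E^0_tZ_{t+1}\le Z_t+\kappa J(X_t),\qquad\mathbb E^0_te^{3Z_{t+1}}\ge e^{3Z_t}(1+c\,\omega_t^2).\tag{16}$$

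*Step 1: convergence of the values.* For integers $t\le T$, including negative ones, define
$$\Phi_N\Big(\frac tN,\frac x{\sigma\sqrt N}\Big)=W_{T-t}(x)+\frac p{2k}\log\frac TN .$$
We claim that there are constants $c_N$ such that
$$\Phi_N-c_N\to k^{-1}\log\Pi\quad\text{locally uniformly on }\mathbb R\times\Omega.\tag{17}$$
By Theorem 2, on each compact set $|\Phi_N-k^{-1}\log\Pi|\le C$ for large $N$, with $C$ independent of the set.

To prove equicontinuity, consider lattice cylinders
$$\mathcal Q_r=\{(t,x):t_0\le t\le t_0+r^2,\ |x-x_0|\le r\},$$
with $r$ a large integer, and let $\Lambda$ be a large constant. Suppose that $\mathcal Q_{\Lambda r}$ contains no collisions and that $m\le W_{T-t}(x)\le m'$ on it, with $m'-m\le C$. By (16), both $Z_t-m$ and $1-e^{3(Z_t-m')}$ are nonnegative supermartingales for the free walk inside this cylinder. One of the two corresponding functions is at least $c(m'-m)$ on half of the points of $\mathcal Q_r$ with $t=t_0+r^2$.

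From any point of $\mathcal Q_{r/2}$, the free walk reaches this half while staying in $\mathcal Q_{\Lambda r/2}$ with probability at least $c$. This follows from the lower bound in (4) and Doob's inequality. By optional stopping, the oscillation of $W$ on $\mathcal Q_{r/2}$ is at most $(1-c)(m'-m)$. Iterating and applying the Arzelà–Ascoli argument, we see that every subsequence of $\Phi_N$ has a further subsequence with a continuous, locally uniform limit $\Phi$.

If a smooth function touches $\Phi$ strictly from above or below, then after a small vertical shift it touches $\Phi_N$ at a nearby lattice point. Applying Lemma 1(b) there, as in [10], shows that $\Phi$ is a viscosity solution of
$$\partial_t\Phi+\tfrac12\Delta\Phi+\tfrac k2|\nabla\Phi|^2=0 .$$
So $h=e^{k\Phi}$ is a viscosity solution, and hence a classical solution, of $\partial_th+\frac12\Delta h=0$ on $\mathbb R\times\Omega$.

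Since $\Pi$ is harmonic, the bounded function $h/\Pi$ is space-time harmonic for the Dyson Brownian motion of index $2$. That process is the spectrum of a Hermitian Brownian motion. For two such matrix motions with different starting points and times, the total variation distance between their laws at time $t$ tends to zero as $t\to\infty$. Thus $h/\Pi$ is constant, which proves (17).

*Step 2: separated starting points.* Suppose that $X_0/(\sigma\sqrt N)\to y\in\Omega$. We show convergence to the Dyson Brownian motion of index $2/k$ started at $y$.

Fix $t_*>0$ and a compact neighborhood $\Omega'\subset\Omega$ of $y$. Let $\phi$ be a smooth, compactly supported function that equals $k^{-1}\log\Pi$ near $\Omega'$, and put $U(x)=\phi(x/(\sigma\sqrt N))$. Let $\overline{\mathbb P}$ be the law of the chain that plays $\pi[U(x+\cdot)]$ at $x$. By Lemma 1(a), its steps have mean $\sigma^2\nabla U+O(1/N)$ and covariance $\sigma^2I+o(1)$. By the diffusion approximation theorem [20, Section 11.2], the rescaled chain converges to the solution of $dY=dB+\nabla\phi(Y)\,dt$.

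Stop both chains at the time $\tau$ when the rescaled position leaves $\Omega'$, or at time $\lceil t_*N\rceil$ if this is earlier. By (17), we can choose a constant so that $\Psi_t=W_{T-t}-U-\text{const}$ is bounded by $\varepsilon_N\to0$ on all states reachable up to $\tau$. Let $\delta_t=\omega_{\Psi_{t+1}}(X_t)$. By Lemma 1(a), the stopped laws satisfy
$$\mathrm{KL}(\overline{\mathbb P}\|\mathbb P)\le C\,\overline{\mathbb E}\sum_{t<\tau}\delta_t^2 .$$

Under $\overline{\mathbb P}$ and before $\tau$, the increment of $\Psi_t(X_t)$ has conditional variance at least $c\delta_t^2$. Its conditional mean is $O(\delta_t^2+1/N)$. Indeed, the mean increment of $U(X_t)$ is $O(1/N)$, that of $Z_t$ is $O(\omega_t^2+\omega_tN^{-1/2})$, and $\omega_t\le\delta_t+CN^{-1/2}$. Summing the increments of $\Psi_t(X_t)^2$ gives
$$\varepsilon_N^2\ge(c-C\varepsilon_N)\,\overline{\mathbb E}\sum_{t<\tau}\delta_t^2-C\varepsilon_N .$$
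So the relative entropy tends to zero, and with it the total variation distance between the stopped laws. The Dyson Brownian motion stays in $\Omega$, so letting $\Omega'$ increase to $\Omega$ completes this step.

*Step 3: separation from a fixed starting point.* Let $G(x)$ be the geometric mean of the $p$ numbers $\min\{1+|x_i-x_j|,\sqrt T\}$, and put $H_t=\sqrt T\,e^{kZ_t/p}$. By Theorem 2,
$$c\,G(X_t)\le H_t\le C\,G(X_t)\qquad(t\le T/2).\tag{18}$$
Fix $\eta\in(0,1)$, and let $r=\eta\sqrt N$ and $\tau=\min\{t:H_t\ge r\}\wedge N$. We claim that for large $N$,
$$\mathbb E\sum_{t<\tau}H_t\,\omega_t^2\le Cr,\qquad\mathbb E\sum_{t<\tau}\frac1{H_t}\le Cr,\tag{19}$$
with $C$ independent of $\eta$. By (14) and strict convexity, $\mathbb E_tH_{t+1}\ge H_t(1+c\,\omega_t^2)$. Since $H_\tau\le Cr$, this gives the first bound.

For the second, divide time into consecutive blocks. A block that starts at time $s$ ends as soon as $|Z_t-Z_s|\ge1$, and at the latest after $n=\lceil\Lambda H_s^2\rceil$ steps, where $\Lambda$ is a large constant. Let $s'$ be its end and let $E$ be the event $|Z_{s'}-Z_s|\ge1$. We consider blocks with $s<\tau$, and condition on the past up to $s$. For large $N$ these blocks end before $T/2$.

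Under the free walk, with probability at least $c$, the displacements after $n$ steps increase every gap by at least $\sqrt n$. This follows from the central limit theorem. The smallest factor in $G(X_s)$ is at most $G(X_s)$, so on this event $G$ is multiplied by at least $(c\sqrt\Lambda)^{1/p}$. For large $\Lambda$, (18) then forces $Z$ to increase by at least $1$. We fix such a $\Lambda$ and obtain $\mathbb P^0(E)\ge c$.

The process $Z$ varies by at most $C$ during a block. So the second inequality in (16) gives $\mathbb E^0\sum_{s\le t<s'}\omega_t^2\le C$. By Lemma 1(a), the laws of the block satisfy $\mathrm{KL}(\mathbb P^0\|\mathbb P)\le C$. Taking $g=\mathbf 1_E\log(1/\mathbb P(E))$ in (15), we conclude that $\mathbb P(E)\ge c$.

Under $\mathbb P$, the process $Z$ is a submartingale. Strict convexity now gives $\mathbb E_s[H_{s'}-H_s]\ge cH_s$. On the other hand, $\sum_{s\le t<s'}1/H_t\le CH_s$. We sum over the blocks that start before $\tau$. At the end of the last one $H\le Cr$, which proves (19).

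Since $H_t<r$ before $\tau$, (19) yields $\mathbb E\tau\le Cr^2$. Since $2\omega_t\le H_t\omega_t^2+1/H_t$, it also yields $\mathbb E\sum_{t<\tau}\omega_t\le Cr$. The conditional mean of a step of $X$ is $O(\omega_t)$. Applying Doob's inequality to the martingale part, we obtain
$$\mathbb E\max_{t\le\tau}|X_t|\le Cr .$$
Thus, with probability at least $1-C\sqrt\eta$, we have $\tau\le\eta N$ and $\max_{t\le\tau}|X_t|\le\sqrt{\eta N}$. On this event $G(X_\tau)\ge c\eta\sqrt N$. So $X^\uparrow_\tau/(\sigma\sqrt N)$ lies in a compact subset of $\Omega$ that does not depend on $N$, within distance $C\sqrt\eta$ of the origin.

Step 2 holds for every convergent sequence of starting points, and hence uniformly on this compact set. We apply it at time $\tau$, using the Markov property and relabeling the agents. The rescaled path after $\tau$ is asymptotically a Dyson Brownian motion of index $2/k$ started within $C\sqrt\eta$ of the origin. It stays within $C\sqrt\eta$ of the motion started at the origin with the same noise, and the rescaled time shift is at most $\eta$. Letting $N\to\infty$ and then $\eta\to0$ proves the theorem. ∎
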